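# THE MINIMAL PANEL LENGTH FOR ROOT-$nT$ ESTIMATION OF GROUPED COEFFICIENTS WITH LATENT FACTORS AND GAUSSIAN COVARIATE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ke, Li and Zhang (2016) studied a panel with $n$ units, $T$ periods, $p$ covariates and $q$ latent factors, in which the regression coefficients take a few unknown values. They estimated these values at rate $\sqrt{nT}$ when $T\gg n^2\log^2 n$. In this paper, we determine exactly how many periods this rate requires. We keep their Gaussian covariate noise and their fixed number of separated groups of comparable size. Loadings and unit-specific variances are bounded, and the response errors are independent, symmetric and sub-Gaussian. The rate is then attainable uniformly, whatever the strength of the factors, if and only if $p(T-q-1)\ge2$. In that case the number of groups is also estimated consistently, and no relation between $n$ and $T$ is needed. If $T\ge q+3$ and every factor has strength of larger order than $\sqrt{nT}$, even after deleting boundedly many units, the estimator is asymptotically normal. If moreover $T\to\infty$, however slowly, it is equivalent to an oracle that knows the groups, the factors and the variances.

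*Key words and phrases.* Homogeneity, interactive effects, moment matrices, short panels, weak factors.

## 1. Introduction

Many panels follow a large number of units for a few periods, and the units need not respond to a covariate in the same way. Let $y_{it}$ be a scalar response and $X_{it}$ a $p$-dimensional covariate. Extending Bai and Li (2014), Ke, Li and Zhang (2016), henceforth KLZ, considered

$$
\begin{cases} y_{it}=\alpha_i+X_{it}^{\top}\boldsymbol\beta_i+\mathbf f_t^{\top}\boldsymbol\lambda_i+\varepsilon_{it},\\ X_{it}=\boldsymbol\mu_i+\Gamma_i\mathbf f_t+\boldsymbol\epsilon_{it},\end{cases}\qquad i\le n,\ t\le T, \tag{1.1}
$$

where $\mathbf f_t\in\mathbb R^q$ is latent, $\operatorname{var}(\varepsilon_{it})=\sigma_{1i}^2$ and $\operatorname{cov}(\boldsymbol\epsilon_{it})=\sigma_{2i}^2I_p$. The entries of the $\boldsymbol\beta_i$ satisfy

$$
\beta_{ij}=b_s\quad\text{for }(i,j)\in A_s,\qquad s=1,\dots,K. \tag{1.2}
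$$

The number $K$, the values $b_1<\dots<b_K$ and the partition $\{A_s\}$ are unknown, as are all intercepts, loadings and variances.

The main result of KLZ, their Theorem 2, states that binary segmentation recovers $K$ and the partition, and that the refitted Gaussian likelihood estimator of $b=(b_1,\dots,b_K)^\top$ is asymptotically normal at rate $\sqrt{nT}$. It assumes $n\log n=o(\sqrt T)$, although their data example has $n=595$ and $T=7$. Their Condition 2(iii) also excludes pervasive factors.

Related theory covers shorter panels, but it too estimates $b$ by classifying the units. See Bonhomme and Manresa (2015) and Su, Shi and Phillips (2016), and, with interactive effects, Ando and Bai (2016), Su and Ju (2018), Xiao, Ke and Li (2021) and Wang, Phillips and Su (2024). Consistency for the true coefficients in these papers needs $T\to\infty$. Dzemski and Okui (2021) allow some misclassification in a model of group means, with $T$ still of larger order than $\log n$. For fixed $T$, clustering estimators are centred at pseudo-true values; see Nishi and Okui (2026).

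Two other lines of work are close to ours. Arellano and Bonhomme (2012) and Botosaru and Powell (2026) identify moments of random coefficients in short panels, and Gao and Pesaran (2023) recover a categorical slope distribution from moments in a cross-section. These papers do not treat confounding by latent factors of unknown strength. For a common slope with possibly weak factors, Armstrong, Weidner and Zeleneev (2022) obtain the rate $\min(n,T)$ under errors more general than ours, and Zhu (2019) gives upper and lower bounds under independent homoskedastic errors.

We estimate $K$ and $b$ without first classifying the units. The setting has Gaussian $\boldsymbol\epsilon_{it}$, symmetric sub-Gaussian $\varepsilon_{it}$, bounded loadings and variances, and separated groups of comparable size. The results are as follows.

1. The condition $n\log n=o(\sqrt T)$ can be replaced by $T\ge q+3$ when $p=1$, and by $T\ge q+2$ when $p\ge2$. Then $K$ is estimated consistently and $b$ at rate $\sqrt{nT}$, for factors of any strength. The number of periods does not depend on $K$.
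2. With fewer periods, no estimator has this rate uniformly.
3. For $T\ge q+3$, under a strength condition much weaker than pervasiveness, the estimator is asymptotically normal with an estimable variance. It attains the oracle variance whenever $T\to\infty$. The partition is recovered exactly once $T$ exceeds a multiple of $\log n$.

Several of our tools are borrowed. Removing bias by adding imaginary noise is due to Stefanski (1989) and Stefanski, Novick and Devanarayan (2005). Recovering atoms from moment matrices follows Lindsay (1989). Using one block of a factor model as instruments for another goes back to Madansky (1964). The exchange argument in Lemma 3 is that of Cohen et al. (2015), and the lower bound is a zero-information argument in the manner of Chamberlain (2010).

Section 2 constructs the estimator and Section 3 states its properties. Sections 4 and 5 comment on computation and on the scope of the results. Conditions and proofs are collected in Section 6.

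## 2. Estimation procedure

Put $d=T-q-1$. The procedure uses $q$ and a constant $C$ such that all variances lie in $[1/C,C]$. When $d=1$ it also uses that Condition 3 holds with this $C$. If an operation below is undefined, its output is set to zero.

**Step 1: Initial estimation.** Let $R$ be a $(T-1)\times T$ matrix whose rows are orthonormal and orthogonal to the vector of ones. Let $W_i=R(X_i,y_i)$, where $(X_i,y_i)$ has rows $(X_{it}^\top,y_{it})$. Assign the units independently and uniformly to three folds $I_1,I_2,I_3$, and let $W_{(a)}$ consist of the $W_i$, $i\in I_a$, side by side. Let $M_a$ be the projection, of rank $d$, orthogonal to the $q$ leading left singular vectors of $W_{(a)}$.

We describe all unit-level quantities for $i\in I_3$. The other folds are treated by cyclic permutation. Define

$$S_i=W_i^\top M_1W_i/d .$$

For a symmetric matrix $S$ with blocks $S^{xx},S^{xy},S^{yy}$, write

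$$
\beta(S)=(S^{xx})^{-1}S^{xy},\qquad v_j(S)=\{(S^{xx})^{-1}\}_{jj},\qquad \sigma^2(S)=S^{yy}-S^{yx}\beta(S).
$$

The initial estimator of $\beta_{ij}$ is $\beta_j(S_i)$.

**Step 2: Detection of homogeneity.** Fix a smooth function $\chi\ge0$ on symmetric matrices, with compact support inside the positive definite cone. Let it equal the average eigenvalue when all eigenvalues lie in $[1/(2C),2C]$. Fix a smooth $w:\mathbb R\to(0,\infty)$, constant outside a compact set, with $w(u)=1/u$ on the same interval.

Suppose first that $d\ge p+1$. Put $\nu=d-p$ and $\iota=\sqrt{-1}$, and let $\xi$ be the first coordinate of a uniform unit vector in $\mathbb R^\nu$. For a real polynomial $P$, define

$$
g_j[P](S)=\chi(S^{xx})\,\mathbb E_\xi\Big[w\{(1-\xi^2)\sigma^2(S)\}\operatorname{Re}P\Big(\beta_j(S)+\iota\xi\sqrt{v_j(S)\sigma^2(S)}\Big)\Big]. \tag{2.1}
$$

The real part is a polynomial in $\beta_j(S)$ and $\xi^2v_j(S)\sigma^2(S)$, so $g_j[P]$ is smooth on all symmetric matrices. If $2\le d\le p$, apply (2.1), with $\nu=d-1$, to the $2\times2$ submatrix belonging to covariate $j$ and the response. Put

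$$
\hat L(P)=\frac1{np}\sum_{i,j}g_j[P](S_i),\qquad \hat K=\min\Big\{k\ge1:\det\big(\hat L(x^{u+v})\big)_{0\le u,v\le k}\le n^{-1/4}\Big\}. \tag{2.2}
$$

Let $\tilde b_1<\dots<\tilde b_{\hat K}$ be the roots of the monic polynomial $\hat\Psi$ of degree $\hat K$ that solves $\hat L(x^u\hat\Psi)=0$ for $0\le u<\hat K$.

If $d=1$ and $p\ge2$, let $j'$ be the cyclic successor of $j$ in $\{1,\dots,p\}$. For complex polynomials $P$, define $\hat L$ using

$$
g_j[P](S)=\chi\Big(\frac{S^{xx}_{jj}+S^{xx}_{j'j'}}2\Big)\,P\Big(\frac{2(S^{xy}_j+\iota S^{xy}_{j'})}{S^{xx}_{jj}+S^{xx}_{j'j'}}\Big). \tag{2.3}
$$

Let $0<\kappa_-\le\kappa_+$ be the extremes of $\mathbb E\chi(Y)$ over exponential variables $Y$ with mean in $[1/C,C]$. Let $\mathcal C$ be the compact set of triples $(K,b,(\pi_{rs}))$ such that $K\le C$, $b$ satisfies the bounds in Condition 3, $\pi_{rs}\ge0$, and $\kappa_-/C\le\sum_s\pi_{rs}\le\kappa_+$ for each $r$. Take $(\hat K,\tilde b,\tilde\pi)$ to minimise over $\mathcal C$ the criterion

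$$
\max_{0\le k\le2C^2}\Big|\hat L(z^k)-\sum_{r,s}\pi_{rs}(b_r+\iota b_s)^k\Big|. \tag{2.4}
$$

**Step 3: Final estimation.** If $T\le\sqrt n$, set $\hat b=\tilde b$ and $\hat\beta_{ij}=\beta_j(S_i)$.

In longer panels the factors must be removed more accurately. Let $Q=W_{(2)}^\top W_{(1)}$, and let $Q^-$ be the Moore–Penrose inverse of its best rank-$q$ approximation. Put $\Pi=W_{(1)}Q^-W_{(2)}^\top$ and

$$
\Phi=\begin{cases}(M_1M_2+M_2M_1)/2,&\sqrt n<T\le n,\\ I-(\Pi+\Pi^\top)/2,&T>n.\end{cases} \tag{2.5}
$$

Let $\hat S_i=W_i^\top\Phi W_i/d$ and $\hat\beta_{ij}=\beta_j(\hat S_i)$. Let $\omega_i=\omega(\hat S_i)$, where $\omega(S)=\chi(S^{xx})w\{\sigma^2(S)\}$. Let $\check b_s$ be the median of those $\hat\beta_{ij}$ whose nearest entry of $\tilde b$ is $\tilde b_s$. With $\tau=n^{1/6}/\sqrt T$, define

$$
\mathcal B_s=\{(i,j):|\hat\beta_{ij}-\check b_s|\le\tau\},\qquad \hat b_s=\sum_{\mathcal B_s}\omega_i\hat\beta_{ij}\Big/\sum_{\mathcal B_s}\omega_i. \tag{2.6}
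$$

For every $T$, let $\hat A_s$ be the set of pairs for which $\hat b_s$ is the entry of $\hat b$ nearest to $\hat\beta_{ij}$.

We also need a variance estimator. For $T>\sqrt n$, let $\hat\Omega$ be diagonal with entries $(d\sum_{\mathcal B_s}\omega_i)^{-1}$. For $T\le\sqrt n$ and $d\ge2$, let

$$
\tilde l_s(x)=\prod_{r\ne s}\frac{x-\tilde b_r}{\tilde b_s-\tilde b_r},\qquad \tilde P_s(x)=(x-\tilde b_s)\tilde l_s(x)^2,\qquad \tilde\pi_s=\hat L(\tilde l_s).
$$

Then $\hat\Omega=\sum_i\hat\phi_i\hat\phi_i^\top$, where $\hat\phi_{is}=(np\tilde\pi_s)^{-1}\sum_jg_j[\tilde P_s](S_i)$.

## 3. Asymptotic results

The integers $p,q,K\ge1$ are fixed and $n\to\infty$. The results hold along every sequence of panel lengths $T=T_n$ and parameter values satisfying the stated conditions. In particular, Theorem 1 is uniform over Conditions 1–3.

The conditions are listed in Section 6.1. Conditions 1–3 describe the errors, bound the factors and loadings from above, and require separated groups of comparable size.

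**THEOREM 1 (Factors of any strength).** *Under Conditions 1–3, if $p(T-q-1)\ge2$, then*

$$
\mathbb P(\hat K=K)\to1\qquad\text{and}\qquad\|\hat b-b\|=O_P\{(nT)^{-1/2}\}.
$$

Loadings may vanish, so here $q$ need only be an upper bound on the number of factors.

The next theorem adds Condition 4, a lower bound on factor strength. Let $\hat b^{\rm oracle}$ be the weighted least squares estimator of $b$ computed with known partition, factors and variances. With normal errors it is the maximum likelihood estimator given that information.

**THEOREM 2 (Normality and the oracle property).** *Suppose that Conditions 1–4 hold and $T\ge q+3$.*

(i) *We have $\hat\Omega^{-1/2}(\hat b-b)\xrightarrow{\rm D}N(0,I_K)$. The eigenvalues of $nT\hat\Omega$ are bounded away from zero and infinity in probability.*

(ii) *If $T\to\infty$, then $\sqrt{nT}(\hat b-\hat b^{\rm oracle})\to0$ in probability. Moreover,*

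$$
\big(\mathcal I_s^{1/2}(\hat b_s-b_s)\big)_{s\le K}\xrightarrow{\rm D}N(0,I_K),\qquad \mathcal I_s=d\sum_{(i,j)\in A_s}\sigma_{2i}^2/\sigma_{1i}^2 .
$$

(iii) *There is a constant $C_1=C_1(p,q,C)$ such that $\mathbb P(\hat A_s=A_s\text{ for all }s)\to1$ if $T\ge C_1\log n$.*

By (iii), refitting the likelihood on $\{\hat A_s\}$ reproduces the oracle estimator of KLZ with probability tending to one, using order $\log n$ periods. Parts (i) and (ii) do not require the partition to be recovered.

The last theorem shows that the condition on $T$ in Theorem 1 cannot be weakened.

**THEOREM 3 (Too few periods).** *Fix $T$ with $p(T-q-1)<2$, and let $C\ge4$. For every $x>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\bar b}\ \sup\ \mathbb P\big(\sqrt n\,|\bar b-b_1|>x\big)\ge\tfrac12 ,
$$

*where the infimum is over all estimators and the supremum is over all models satisfying Conditions 1–3. This remains true with normal errors, known factors and a known number of groups, namely $K=1$ if $T\le q+1$, and $K=3$ if $p=1$ and $T=q+2$.*

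## 4. Computational algorithm

For $T\ge q+3$ the procedure involves no search over partitions and no likelihood maximisation. It needs at most six truncated singular value decompositions, a small regression for each unit, the one-dimensional integrals in (2.1), and the roots of one polynomial. Since $g_j[P]$ is linear in $P$, only monomials of degree at most $2\hat K$ are evaluated. For $T=q+2$, the minimisation of (2.4) is nonconvex, but its dimension does not depend on $n$.

## 5. Discussion

Normality of $\boldsymbol\epsilon_{it}$ is part of the working model of KLZ, and Lemma 1 relies on it. We weaken their normality of $\varepsilon_{it}$ to symmetry with sub-Gaussian tails, and we drop their assumptions on the law and serial independence of the factors. KLZ remark that their procedure also applies without normality. Our theorems do not cover skewed errors or errors with only four moments.

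Theorem 2 excludes redundant factors and factors carried by a bounded number of units, whereas Theorem 1 allows both. Zhu (2019) shows that weak factors limit inference even when the slope is common. Our thresholds were chosen for the asymptotic theory, and we have not studied finite-sample performance.

## 6. Technical conditions and proofs of the theoretical results

### 6.1. Technical conditions

**CONDITION 1.** All $\varepsilon_{it}$ and $\boldsymbol\epsilon_{it}$ are independent, and $\boldsymbol\epsilon_{it}\sim N(0,\sigma_{2i}^2I_p)$. Each $\varepsilon_{it}$ is symmetric about zero, has variance $\sigma_{1i}^2$, and satisfies $\mathbb Ee^{u\varepsilon_{it}}\le e^{Cu^2}$ for all $u$. Also $\sigma_{1i}^2,\sigma_{2i}^2\in[1/C,C]$.

**CONDITION 2.** The factors are nonrandom, $T^{-1}\sum_t\|\mathbf f_t\|^2\le C$, and $\|\boldsymbol\lambda_i\|,\|\Gamma_i\|\le C$.

**CONDITION 3.** For all $s$, $|b_s|\le C$, $b_{s+1}-b_s\ge1/C$ and $|A_s|\ge np/C$.

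**CONDITION 4.** Let $F_i$ be the $T\times(p+1)$ matrix with rows $(\mathbf f_t-\bar{\mathbf f})^\top(\Gamma_i^\top,\boldsymbol\lambda_i)$, and let $s_k(\cdot)$ denote the $k$th largest singular value. For each fixed $k$,

$$
\min_{|J|\le k}s_q\Big(\sum_{i\notin J}F_iF_i^\top\Big)\Big/\sqrt{nT}\to\infty .
$$

The intercepts are unrestricted. Loadings, variances and error laws may depend on group membership in any way. Random factors independent of the errors are handled by conditioning on them. For pervasive factors the singular value in Condition 4 has order $nT$. Under Condition 2(iii) of KLZ it has order at most $T$, and that order suffices when $T\gg n$.

### 6.2. Proofs of the main theoretical results

The lemmas used here are stated and proved in Section 6.3. We write $\lesssim$ for inequality up to a constant not depending on $n$, $T$ or the parameters, and $c$ for a positive constant of the same kind. The norm $\|\cdot\|$ is the operator norm, and $\gamma=\sqrt{nT}$. When $d\ge1$ we have $d\asymp T$. We work on the event that each fold has at least $n/4$ units, whose probability tends to one.

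Let $U$ be a $(T-1)\times q$ matrix with orthonormal columns whose span contains the columns of $R(\mathbf f_1,\dots,\mathbf f_T)^\top$. Put $M=I-UU^\top$. Let $\boldsymbol\epsilon_i$ and $\varepsilon_i$ be the errors of unit $i$, stacked over time and multiplied by $R$, and let $\boldsymbol\epsilon_i^{j}$ be column $j$ of $\boldsymbol\epsilon_i$. Then

$$
W_i=Uh_i+E_i,\qquad E_i=(\boldsymbol\epsilon_i,\ \boldsymbol\epsilon_i\boldsymbol\beta_i+\varepsilon_i),\qquad\|h_i\|_F^2\lesssim T .
$$

We may write $E_i=RZ_i\Lambda_i$, where $Z_i$ has independent, symmetric, uniformly sub-Gaussian entries of variance one. The matrix $\Sigma_i=\Lambda_i^\top\Lambda_i$ has eigenvalues bounded above and below, and

$$
\beta(\Sigma_i)=\boldsymbol\beta_i,\qquad\omega(\Sigma_i)=\sigma_{2i}^2/\sigma_{1i}^2 .
$$

Write $W_{(a)}=UH_a+E_{(a)}$, $G_i=h_ih_i^\top$ and $G_{(a)}=H_aH_a^\top$. For $i\in I_3$ put

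$$
\ell_i=\sum_{a=1}^2\operatorname{tr}\{G_i(G_{(a)}+I)^{-1}\},\qquad B_a=M_aU(G_{(a)}+I)^{1/2}.
$$

For any symmetric matrix $\Phi$, put

$$
S_i(\Phi)=W_i^\top\Phi W_i/d,\qquad S_i^\circ(\Phi)=E_i^\top\Phi E_i/d,\qquad S_i^*=S_i^\circ(M),
$$

$$
\zeta_i=\|h_i^\top U^\top\Phi Uh_i\|/d,\qquad\eta_i=\|\Phi Uh_i\|_F/d,\qquad\vartheta=\|\Phi-M\|/d .
$$

A function of $S$ is called *regular* if it and its first two derivatives are bounded by a fixed polynomial in $\|S\|$. The functions $g_j[P]$ are regular, uniformly in $d$, when $P$ has bounded degree and coefficients.

Sums over $I_3$ are bounded by Chebyshev's inequality, conditionally on the folds and on the data in $I_1\cup I_2$. Under this conditioning their terms are independent. The bounds for the three folds are then added.

**PROOF OF THEOREM 1.** There are four steps.

*First step: the moments.* Take $\Phi=M_1$. Separate the units with $\ell_i>1$ from the others. Lemmas 3 and 4 give

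$$
r_n:=\frac1d\sum_{i\in I_3}\|M_1Uh_i\|_F^2=O_P(1+\|B_1\|^2/T)=O_P\big(1+\sqrt{n/T}\big). \tag{6.1}
$$

Here $\zeta_i\lesssim1$, $\eta_i^2\lesssim1/d$, $\vartheta\le1/d$, $\sum\zeta_i\le r_n$ and $\sum\eta_i^2=r_n/d$.

Let $d\ge2$. By Lemmas 1 and 2, the sum

$$\sum_{i\in I_3}\{g_j[P](S_i)-\kappa_{ij}(M_1)P(\beta_{ij})\}$$

has conditional mean $O(r_n)$ and conditional variance $O(r_n^2+n/d)$. Hence

$$
\hat L(P)=\sum_s\pi_sP(b_s)+O_P(\delta_n),\qquad\delta_n=(nT)^{-1/2}+n^{-1}. \tag{6.2}
$$

Here $\pi_s=(np)^{-1}\sum_{A_s}\kappa_{ij}$, with each $\kappa_{ij}$ evaluated at the projection used for unit $i$. These weights are random, but $c\le\pi_s\lesssim1$.

*Second step: the atoms.* By the Cauchy–Binet formula,

$$
\det\Big(\sum_s\pi_sb_s^{u+v}\Big)_{0\le u,v\le k}=\sum_{|J|=k+1}\ \prod_{s\in J}\pi_s\prod_{r<s;\ r,s\in J}(b_s-b_r)^2 .
$$

This is at least $c$ for $k<K$ and is zero for $k=K$. Since $\delta_n=o(n^{-1/4})$, we obtain $\mathbb P(\hat K=K)\to1$.

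Without the remainder in (6.2), the linear system defining $\hat\Psi$ has a bounded inverse and is solved by $\prod_s(x-b_s)$. The roots of this polynomial are simple and separated. Thus the roots of $\hat\Psi$ are real with probability tending to one, and $\tilde b-b=O_P(\delta_n)$. This proves the theorem when $d\ge2$ and $T\le\sqrt n$.

*Third step: $d=1$.* The first step, with the last assertion of Lemma 1, gives

$$\hat L(P)=\sum_{r,s}\pi_{rs}P(z_{rs})+O_P(n^{-1/2}),\qquad z_{rs}=b_r+\iota b_s,$$

for some $(K,b,\pi)\in\mathcal C$. So the moments in (2.4) of the fitted and true triples differ by $O_P(n^{-1/2})$.

The moment map is injective on $\mathcal C$. Indeed, the difference of two of the measures $\sum\pi_{rs}\delta_{z_{rs}}$ has at most $2C^2$ atoms. By the Vandermonde determinant, it vanishes if its moments in (2.4) do. Positive row sums then identify $K$ and $b$ from the real parts of the atoms, and $\pi$ follows. By compactness the inverse map is uniformly continuous. Hence $\mathbb P(\hat K=K)\to1$ and $(\tilde b,\tilde\pi)-(b,\pi)=o_P(1)$.

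For each $r$ choose $s$ with $\pi_{rs}\ge c$. Take the Hermite interpolation polynomial of degree below $2K^2$ that vanishes at all $K^2$ grid points, with derivative one at $z_{rs}$ and zero at the others. Its coefficients are bounded. Integrating it against the two measures gives

$$
\tilde\pi_{rs}|\tilde b_r-b_r|\le O_P(n^{-1/2})+O(\|\tilde b-b\|^2).
$$

Thus $\tilde b-b=O_P(n^{-1/2})$.

*Fourth step: $T>\sqrt n$.* Now $\Phi$ is given by (2.5), and $\tau\le n^{-1/12}$. Call unit $i$ *good* if $\ell_i\le1$ and $\zeta_i\le c_0\tau$, for a small constant $c_0$. Within $I_3$, this property is fixed by our conditioning. By Lemmas 3 and 5,

$$
\sum_{\ell_i\le1}\zeta_i=O_P\big(\rho_n\sqrt{n/T}\big),\qquad\sum_{\ell_i\le1}\eta_i^2=O_P\Big(\frac{\gamma+T}{T^2}\Big),\qquad\vartheta^2=O_P\Big(\frac{1+T/n}{T^2}\Big), \tag{6.3}
$$

where $\rho_n=O_P(1)$. The number of bad units is therefore $n_{\rm bad}=O_P(1+\rho_nn^{1/3})$.

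For good units, (6.3) gives $\max_i\eta_i=O_P(n^{1/8}/\sqrt T)$. Apply Lemma 2(iii) and a union bound, and note that $\beta(\cdot)$ and $\omega(\cdot)$ are Lipschitz near $\Sigma_i$. For small $c_0$, with probability tending to one,

$$
|\hat\beta_{ij}-\beta_{ij}|\le\tau/2\quad\text{and}\quad|\omega_i-\sigma_{2i}^2/\sigma_{1i}^2|\lesssim\tau\qquad\text{for all good }i .
$$

Since $\tilde b$ is consistent and $n_{\rm bad}=o_P(n)$, each median satisfies $|\check b_s-b_s|\le\tau/2$. Hence the good pairs in $\mathcal B_s$ are exactly the good pairs in $A_s$. Every pair in $\mathcal B_s$ has $|\hat\beta_{ij}-b_s|\le2\tau$.

Put $\psi_{ij}(S)=\omega(S)\{\beta_j(S)-\beta_{ij}\}$, a regular function. As $\omega$ is bounded,

$$
\sum_{\mathcal B_s}\omega_i(\hat\beta_{ij}-b_s)=\sum_{A_s,\ i\text{ good}}\psi_{ij}(\hat S_i)+O(\tau n_{\rm bad}),\qquad\sum_{\mathcal B_s}\omega_i=\frac{\mathcal I_s}d\{1+o_P(1)\}.
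$$

Let $\varrho_n$ denote any term of the form $O_P(\rho_n)+o_P(1)$. Then $\tau n_{\rm bad}=\varrho_n\sqrt{n/T}$.

Changing $\varepsilon_i$ to $-\varepsilon_i$ preserves the $xx$ block and the residual variance of $S_i^\circ(\Phi)$, and reverses $\beta\{S_i^\circ(\Phi)\}-\boldsymbol\beta_i$. So $\psi_{ij}\{S_i^\circ(\Phi)\}$ and $\psi_{ij}(S_i^*)$ have conditional mean zero. By Lemma 2, the sum of $\psi_{ij}(\hat S_i)-\psi_{ij}(S_i^*)$ over good pairs has conditional mean $\lesssim\sum(\zeta_i+\eta_i^2)$. Its conditional variance is $\lesssim(\sum\zeta_i)^2+\sum\eta_i^2+n\vartheta^2$. By (6.3), this sum is $\varrho_n\sqrt{n/T}$. The sum of $\psi_{ij}(S_i^*)$ over bad pairs is $O_P(\sqrt{n_{\rm bad}/T})$.

Finally, a Taylor expansion at $\Sigma_i$ gives

$$
\psi_{ij}(S_i^*)=\frac{\boldsymbol\epsilon_i^{j\top}M\varepsilon_i}{d\sigma_{1i}^2}+\text{a remainder with mean zero and variance }O(d^{-2}).
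$$

Collecting these bounds,

$$
\hat b_s-b_s=\mathcal I_s^{-1}\sum_{(i,j)\in A_s}\frac{\boldsymbol\epsilon_i^{j\top}M\varepsilon_i}{\sigma_{1i}^2}+\frac{\varrho_n}{\sqrt{nT}}. \tag{6.4}
$$

The leading term has variance $\mathcal I_s^{-1}\asymp(nT)^{-1}$. □

**PROOF OF THEOREM 2.** The matrix of the oracle's normal equations is $\operatorname{diag}(\mathcal I_s)+O_P(\gamma)$. Thus $\hat b_s^{\rm oracle}-b_s$ equals the leading term of (6.4) up to $o_P(1/\gamma)$. The variables $\boldsymbol\epsilon_i^{j\top}M\varepsilon_i$ are uncorrelated, independent over $i$, and have fourth moments $O(d^2)$. Lyapunov's theorem therefore applies to these leading terms.

By passing to subsequences, we may assume that $T>\sqrt n$ throughout, or that $T\le\sqrt n$ with $d$ either constant or divergent. In the first case $\rho_n=o_P(1)$ by Lemma 5, so (6.4) and the expansion of $\sum_{\mathcal B_s}\omega_i$ prove (i) and (ii). We now take $T\le\sqrt n$.

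*A linear expansion.* Let $P_s$ be defined like $\tilde P_s$, with $b$ in place of $\tilde b$. Then $P_s(b_r)=0$ and $P_s'(b_r)=\mathbf 1(r=s)$. Division by $\hat\Psi$ shows that $\hat L(P)=\sum_r\tilde\pi_rP(\tilde b_r)$ whenever $\deg P\le2K-1$. By (6.2), $\tilde\pi_r=\pi_r+O_P(\delta_n)$. Taking $P=P_s$ gives

$$
\tilde b_s-b_s=\hat L(P_s)/\pi_s+O_P(\delta_n^2). \tag{6.5}
$$

Lemma 4 gives $\|M_1-M\|=o_P(1)$ and $\|B_1\|^2=O_P(T)+o_P(\gamma)=o_P(\gamma)$. So $r_n=o_P(\sqrt{n/T})$ by (6.1). By Lemma 1, both $g_j[P_s]\{S_i^\circ(M_1)\}$ and $g_j[P_s](S_i^*)$ have conditional mean zero, whichever group $(i,j)$ belongs to.

Put $D_{ij}=g_j[P_s](S_i)-g_j[P_s](S_i^*)$. By Lemma 2, the conditional means of the $D_{ij}$ sum to $O(r_n)$. Their conditional second moments sum to

$$
O\big(r_n^2+r_n/d+n\|M_1-M\|^2/d^2\big)=o_P(n/T).
$$

Therefore

$$
\sum_{i,j}D_{ij}=o_P\big(\sqrt{n/T}\big),\qquad\sum_{i,j}D_{ij}^2=o_P(n/T). \tag{6.6}
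$$

Let $\pi_s^*=(np)^{-1}\sum_{A_s}\kappa_{ij}(M)$. Lemma 2(ii), applied with $h_i=0$ and $g=g_j[1]$, gives $\pi_s-\pi_s^*=o_P(1)$. From (6.5) and (6.6),

$$
\hat b-b=\sum_i\phi_i+o_P(1/\gamma),\qquad\phi_{is}=\frac1{np\pi_s^*}\sum_jg_j[P_s](S_i^*). \tag{6.7}
$$

The $\phi_i$ are independent and centred, and $\mathbb E\|\phi_i\|^4\lesssim n^{-4}d^{-2}$ by Lemma 2(ii). Put $\Omega=\sum_i\mathbb E\phi_i\phi_i^\top$. We show that $\Omega\succeq cI/(nT)$ for large $n$.

*Divergent $d$.* Since $\mathbb E\xi^2=1/\nu$, the difference $g_j[P](S)-\omega(S)P\{\beta_j(S)\}$ is at most $d^{-1}$ times a fixed polynomial in $\|S\|$. Hence $\kappa_{ij}(M)=\sigma_{2i}^2/\sigma_{1i}^2+o(1)$ uniformly. A Taylor expansion at $\Sigma_i$ also gives

$$
g_j[P_s](S_i^*)=\mathbf 1\{(i,j)\in A_s\}\frac{\boldsymbol\epsilon_i^{j\top}M\varepsilon_i}{d\sigma_{1i}^2}+\text{a remainder of }L^2\text{ norm }O(1/d).
$$

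The remainder has mean exactly zero, because the other two terms do. Its contribution to (6.7) is thus $O_P(n^{-1/2}d^{-1})=o_P(1/\gamma)$, however slowly $d$ grows. This proves (ii) and the lower bound on $\Omega$.

*Constant $d$.* For a unit vector $u$, we have $np\,u^\top\phi_i=\sum_jg_j[P](S_i^*)$ with $P=\sum_su_sP_s/\pi_s^*$. These $P$ lie in a compact set of nonconstant polynomials. The second moment of the sum is continuous in $P$, $\boldsymbol\beta_i$, $\sigma_{2i}$, $M$ and the laws of the $\varepsilon_{it}$. All of these range over compact sets; for the laws we use weak convergence and the uniform sub-Gaussian bound. It is therefore enough to show that the sum is never almost surely zero.

In an orthonormal basis of the range of $M$, write $ME_i$ as $(X,X\boldsymbol\beta_i+e)$. Then $e\ne0$ with positive probability, and $X$ is independent of $e$ with full support. By continuity, it suffices to find, for each $e\ne0$, one $X$ at which the sum is nonzero.

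- Let $d\ge p+1$. Take any $t\in\mathbb R^p$ with $\|e\|^2/(d\|t\|^2)\in(1/(2C),2C)$. Choose $X$ with $Xt=e$ and $X^\top X=(\|e\|^2/\|t\|^2)I$. The residual variance is zero, so the sum is a positive multiple of $\sum_jP(\beta_{ij}+t_j)$.
- Let $d\le p$. Give $X$ the identical columns $te$, with $t^2\|e\|^2/d$ in the same interval. The sum is a positive multiple of $P(\sum_j\beta_{ij}+1/t)$.

Neither expression vanishes on an open set of $t$. This gives the lower bound on $\Omega$.

*Studentisation.* Lyapunov's theorem now gives $\Omega^{-1/2}\sum_i\phi_i\xrightarrow{\rm D}N(0,I_K)$. The fourth moment bound gives $\sum_i\phi_i\phi_i^\top-\Omega=o_P(1/\gamma^2)$. The coefficients of $\tilde P_s-P_s$ are $O_P(1/\gamma)$, and $\sum_ig_j[x^k](S_i)^2=O_P(n)$ for each $k$. With (6.6) and $\tilde\pi_s-\pi_s^*=o_P(1)$, this yields $\sum_i\|\hat\phi_i-\phi_i\|^2=o_P(1/\gamma^2)$. Hence $\hat\Omega-\Omega=o_P(1/\gamma^2)$, proving (i).

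*The partition.* If $T\le\sqrt n$, then $\max_i\zeta_i\lesssim\|M_1-M\|^2=o_P(1)$, $\eta_i\lesssim d^{-1/2}$ and $\vartheta\le1/d$. If $T>\sqrt n$, Lemma 5 gives $\max_i\zeta_i=o_P(1)$ and $\vartheta\log n=o_P(1)$. It also gives $\max_i\eta_i\lesssim\|\Phi\|/\sqrt T=O_P(n^{-1/4})$.

In both cases, if $T\ge C_1\log n$ with $C_1$ large, Lemma 2(iii) implies $\max_{i,j}|\hat\beta_{ij}-\beta_{ij}|<1/(4C)$ with probability tending to one. As $\hat b$ is consistent, (iii) follows. □

**PROOF OF THEOREM 3.** Take normal errors. Choose the first $\min(q,T-1)$ factor series orthogonal to each other and to the constant, each with squared norm $T/q$. Set the others to zero.

We draw the parameters of the units independently from one of two priors. Under each prior, Conditions 1–3 will hold with probability tending to one. If the two values of $b_1$ differ by more than $2x/\sqrt n$, Le Cam's two-point bound shows that the supremum in the theorem is at least $(1-\mathrm{TV})/2-o(1)$. Here $\mathrm{TV}$ is the total variation distance between the two laws of the data.

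*Case 1: $T\le q+1$.* The constant and the factors span $\mathbb R^T$. Hence every sufficiently small mean matrix for $(X_i,y_i)$ arises from admissible loadings. Let $K=1$, let all variances equal one, and put $\delta=(\log n)^{-2}$.

Let $\Sigma$ and $\Sigma'$ be the values of $\Sigma_i$ at $b_1=0$ and $b_1=c\delta$, with $c$ so small that $\|\Sigma-\Sigma'\|\le\delta/2$. Draw the rows of the mean matrices independently from $N(0,\delta I)$ in the first model, and from $N(0,\delta I+\Sigma-\Sigma')$ in the second. The largest entry tends to zero in probability. In both models the data rows are independent $N(0,\Sigma+\delta I)$. So $\mathrm{TV}=0$, while $\sqrt n\,c\delta\to\infty$.

*Case 2: $p=1$ and $T=q+2$.* Rotate time so that the data of a unit become $(u,v,z)$. Here $(u,v)$ are the covariate and the response in the one direction orthogonal to the constant and the factors, and $z=(z_x,z_y)$ holds the remaining coordinates.

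Take $b=(0,1,1+\sqrt2)$, and draw the group label $k$ uniformly. Let $\theta$ consist of $\sigma_1^2$, $\sigma_2^2$ and the mean of $(z_x,z_y-b_kz_x)$. Draw $\theta$ uniformly from the product of $(1,2)^2$ and a small open box around zero.

Let $\dot l$ be the score for $b_1$ in the joint law of $(k,\theta,u,v,z)$. Let $\mathcal E$ denote conditional expectation given $(u,v,z)$. We claim that $\mathcal E\dot l$ lies in the $L^2$ closure of

$$\mathcal T=\{\mathcal Ea(k,\theta):a\text{ bounded}\}.$$

Let $g$ be the component of $\mathcal E\dot l$ orthogonal to $\mathcal T$. All the densities involved are invariant under $(u,v)\mapsto(-u,-v)$, and therefore so is $g$. Orthogonality gives $\mathbb E(g\mid k,\theta)=0$ for each $k$ and almost every $\theta$.

For fixed $k$, the laws indexed by $\theta$ form an exponential family whose natural parameters fill an open set. Its complete sufficient statistic is equivalent to $(u^2,(v-b_ku)^2,z)$. Given this statistic, the four sign choices for $u$ and $v-b_ku$ are equally likely. Completeness and the invariance of $g$ give

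$$
g(u,2b_ku-v,z)=-g(u,v,z)\quad\text{almost everywhere},\qquad k=1,2,3. \tag{6.8}
$$

Composing these reflections shows that, for almost every $(u,z)$, the function $g(u,\cdot,z)$ has the periods $2u$ and $2\sqrt2u$. A measurable function with two incommensurable periods is constant almost everywhere. By (6.8) the constant is zero, which proves the claim.

Given $\delta>0$, choose a bounded $a$ with $\|\mathcal E(\dot l-a)\|_{L^2}\le\delta$. Since $\mathbb E\dot l=0$, we may take $\mathbb Ea=0$. For the second model, set $b_1=t$ and multiply the prior density by $1-ta$.

The joint law is differentiable in quadratic mean at $t=0$, with score $\dot l-a$. This property passes to any statistic, with the score replaced by its conditional expectation [van der Vaart (1998), Section 25.5]. The squared Hellinger distance between the two laws of $(u,v,z)$ is thus at most $t^2\delta^2/4+o(t^2)$. For $n$ units and $t=3x/\sqrt n$, we get $\mathrm{TV}\le3x\delta/2+o(1)$. Let $\delta\downarrow0$. □

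### 6.3. Proofs of some technical lemmas

Let $z$ have independent, centred, uniformly sub-Gaussian entries of variance one. For a fixed vector $u$, a fixed matrix $B$ and $x\ge1$, each of the bounds

$$
|u^\top z|\lesssim\|u\|\sqrt x,\qquad|z^\top Bz-\operatorname{tr}B|\lesssim\|B\|_F\sqrt x+\|B\|x \tag{6.9}
$$

holds with probability at least $1-2e^{-x}$. The second is the Hanson–Wright inequality [Rudelson and Vershynin (2013)]. Conditions 1–3 are assumed throughout this subsection.

**LEMMA 1.** *Let $M'$ be a fixed orthogonal projection of rank $d\ge2$. There are numbers $c\le\kappa_{ij}(M')\lesssim1$ such that, for every polynomial $P$,*

$$
\mathbb E\,g_j[P]\{S_i^\circ(M')\}=\kappa_{ij}(M')P(\beta_{ij}).
$$

*If $d=1$ and $p\ge2$, the same holds for (2.3), with $P(\beta_{ij}+\iota\beta_{ij'})$ on the right and $\kappa_{ij}\in[\kappa_-,\kappa_+]$.*

**PROOF.** In an orthonormal basis of the range of $M'$, write $M'E_i$ as $(X,X\boldsymbol\beta_i+e)$. The entries of $X$ are independent $N(0,\sigma_{2i}^2)$, and $X$ is independent of $e$. Multiplying both by an independent uniformly random orthogonal matrix leaves $S=S_i^\circ(M')$ unchanged. It also preserves the law of $X$ and its independence of $e$. So we may assume that $e$ is spherically symmetric.

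Let $d\ge p+1$. There are orthonormal coordinates $e_0,\dots,e_\nu$ of $e$, along directions determined by $X$, such that

$$
\beta_j(S)=\beta_{ij}+\sqrt{v_j(S)/d}\;e_0,\qquad d\sigma^2(S)=e_1^2+\dots+e_\nu^2 .
$$

These coordinates form a spherical vector independent of $X$. The direction of $(e_1,\dots,e_\nu)$ may therefore serve as the unit vector defining $\xi$. Thus

$$
\mathbb Eg_j[P](S)=\mathbb E\Big[\chi(S^{xx})\,w\Big(\frac1d\sum_{k=2}^\nu e_k^2\Big)\operatorname{Re}P\Big(\beta_{ij}+\sqrt{v_j(S)/d}\,(e_0+\iota e_1)\Big)\Big].
$$

Given $X$ and $e_2,\dots,e_\nu$, the law of $e_0+\iota e_1$ is rotation invariant. Its positive powers have mean zero, and the identity follows with $\kappa_{ij}=\mathbb E\chi\cdot\mathbb Ew$.

The function $w$ is bounded above and below. The probability that all eigenvalues of $S^{xx}/\sigma_{2i}^2$ lie in $[1/2,2]$ is positive for each $d$ and tends to one. This bounds $\kappa_{ij}$.

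For $2\le d\le p$, absorb the other covariates into $e$, which remains independent of column $j$. Then apply the same argument with one covariate.

For $d=1$, put $u=X_j+\iota X_{j'}$ and $z=\beta_{ij}+\iota\beta_{ij'}$. The response equals $(z\bar u+\bar zu)/2+e'$, with $e'$ independent of $u$. The argument of $P$ in (2.3) is

$$
z+\bar z\,u^2/|u|^2+2e'u/|u|^2 .
$$

The weight $\chi(|u|^2/2)$ depends only on $|u|$, and $|u|^2/2$ is exponential with mean $\sigma_{2i}^2$. Averaging over the uniform phase of $u$ leaves $P(z)$. □

**LEMMA 2.** *Let $\Phi$ be fixed and symmetric, with $\operatorname{rank}(\Phi-M)\le3q$ and $\zeta_i,\eta_i,\vartheta\lesssim1$. Let $g$ be regular.*

(i) $|\mathbb Eg\{S_i(\Phi)\}-\mathbb Eg\{S_i^\circ(\Phi)\}|\lesssim\zeta_i+\eta_i^2$.

(ii) $\mathbb E|g\{S_i(\Phi)\}-g(S_i^*)|^2\lesssim\zeta_i^2+\eta_i^2+\vartheta^2$. *For each fixed $k$, both $S_i^*-\Sigma_i$ and $g(S_i^*)-g(\Sigma_i)$ have $L^k$ norm $O(d^{-1/2})$.*

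(iii) *With probability $1-O(n^{-2})$,*

$$
\|S_i(\Phi)-\Sigma_i\|\lesssim\zeta_i+(\eta_i+d^{-1/2})\sqrt{\log n}+(\vartheta+d^{-1})\log n .
$$

**PROOF.** Write

$$
S_i(\Phi)=S_i^\circ(\Phi)+D+h_i^\top U^\top\Phi Uh_i/d,\qquad D=(h_i^\top U^\top\Phi E_i+E_i^\top\Phi Uh_i)/d .
$$

By (6.9), the $L^k$ norms of $D$, $S_i^\circ(\Phi)-S_i^*$ and $S_i^*-\Sigma_i$ are $O(\eta_i)$, $O(\vartheta)$ and $O(d^{-1/2})$, respectively. For the second, the rank bound controls both the trace and the Frobenius norm of $\Phi-M$. The mean value theorem and Hölder's inequality give (ii). Taking $x=2\log n$ in (6.9) gives (iii).

For (i), expand $g$ to second order at $S_i^\circ(\Phi)$. This matrix is even in $E_i$, the matrix $D$ is odd, and $E_i$ has a symmetric law. The term linear in $D$ therefore has mean zero. The other terms have mean $O(\zeta_i+\zeta_i^2+\eta_i^2)$. □

**LEMMA 3.** *We have $\mathbb E\sum_{i\in I_3}\min(1,\ell_i)\le4q$. Under Condition 4, $s_q(G_{(a)})/\gamma\to\infty$ in probability for each $a$.*

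**PROOF.** Fix folds $a\ne a'$, and put $x_i=\operatorname{tr}\{G_i(G_{(a)}+I)^{-1}\}$. Moving unit $i$ from $I_{a'}$ to $I_a$ does not change the probability of an assignment. Hence

$$
\mathbb E\sum_{i\in I_{a'}}\operatorname{tr}\{G_i(G_{(a)}+G_i+I)^{-1}\}=\mathbb E\sum_{i\in I_a}x_i\le q .
$$

Each trace on the left equals $\sum_ku_k/(1+u_k)$, where the $u_k\ge0$ are the eigenvalues of $G_i(G_{(a)}+I)^{-1}$. It is therefore at least $x_i/(1+x_i)\ge\min(1,x_i)/2$. This proves the first claim.

It also shows that $J=\{i\notin I_a:x_i>1\}$ has size $O_P(1)$, and that the remaining $x_i$ sum to $O_P(1)$. Since $G_i\preceq x_i(G_{(a)}+I)$,

$$\sum_{i\notin J}G_i\preceq O_P(1)(G_{(a)}+I).$$

Now $Uh_i$ equals $RF_i$ times a bounded matrix with bounded inverse. Condition 4 therefore applies to the left side and gives the second claim. □

In the remaining lemmas, $V_a$ has $q$ orthonormal columns whose span contains the rows of $H_a$. It depends on the folds but not on the errors. Taking second moments gives $\|E_{(a)}V_a\|=O_P(\sqrt T)$ and

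$$
\|V_2^\top E_{(2)}^\top ME_{(1)}V_1\|=O_P(\sqrt T)=o_P(\gamma). \tag{6.10}
$$

**LEMMA 4.** *We have $\|B_a\|^2=O_P(\gamma+T)$. If Condition 4 holds and $T\le n$, then $\|M_a-M\|=o_P(1)$ and*

$$
M_aUH_aV_a=-ME_{(a)}V_a+o_P(\sqrt\gamma).
$$

**PROOF.** Put $Y=W_{(a)}V_a=UH_aV_a+E_{(a)}V_a$. Then

$$
W_{(a)}W_{(a)}^\top=YY^\top+E_{(a)}(I-V_aV_a^\top)E_{(a)}^\top=YY^\top+vI+\Delta,
$$

where $vI$ is the mean of the second term given the folds. For a fixed unit vector $u$, (6.9) bounds $|u^\top\Delta u|$ by a multiple of $\sqrt{nx}+x$. A union bound over a $1/4$-net of size at most $9^T$ gives $\|\Delta\|=O_P(\gamma+T)$.

By Weyl's inequality, all but the $q$ largest eigenvalues of $YY^\top+\Delta$ lie in $[-\|\Delta\|,\|\Delta\|]$. The matrix $M_a$ projects onto their eigenvectors, so $\|M_aYY^\top\|\le2\|\Delta\|$. Consequently,

$$
\|M_aY\|^2\le2\|\Delta\|,\qquad s_q(Y)\,\|M_aY\|\le2\|\Delta\| .
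$$

Also $\|B_a\|^2\le\|M_aUH_aV_a\|^2+1$ and $M_aUH_aV_a=M_aY-M_aE_{(a)}V_a$. This proves the first claim.

Now assume Condition 4 and $T\le n$, so that $T\le\gamma$. Lemma 3 gives $s_q(Y)^2/\gamma\to\infty$ in probability, and hence $\|M_aY\|=o_P(\sqrt\gamma)$. Since $M_a$ and $M$ have equal rank,

$$
\|M_a-M\|^2=\|M_aU\|^2\le\|B_a\|^2/s_q(G_{(a)})=o_P(1).
$$

The expansion follows. □

**LEMMA 5.** *Let $T>\sqrt n$, and let $\Phi$ be given by (2.5). Then $\operatorname{rank}(\Phi-M)\le3q$ and $\|\Phi\|^2=O_P(1+T/n)$. Simultaneously for $i\in I_3$,*

$$
\zeta_i\le\rho_n\ell_i\gamma/T,\qquad\eta_i^2\le O_P(1)\,\ell_i(\gamma+T)/T^2,
$$

*where $\rho_n=O_P(1)$. Under Condition 4, $\rho_n=o_P(1)$ and $\max_i\zeta_i=o_P(1)$.*

**PROOF.** In both cases of (2.5), $I-\Phi$ has rank at most $2q$. This gives the rank bound.

*Case 1: $T\le n$.* We have $\|\Phi\|\le1$ and, by the definition of $\ell_i$,

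$$
d\zeta_i\le\ell_i\|B_1^\top B_2\|,\qquad d^2\eta_i^2\le\ell_i\max_a\|B_a\|^2 .
$$

Lemma 4 gives the general bounds. Under Condition 4, $G_{(a)}\succeq I$ with probability tending to one. Then Lemma 4 and (6.10) give

$$
\|B_1^\top B_2\|\le2\|(M_1UH_1V_1)^\top M_2UH_2V_2\|=o_P(\gamma).
$$

Moreover, $\max_i\zeta_i\lesssim\|M_1U\|\,\|M_2U\|=o_P(1)$.

*Case 2: $T>n$.* Put $\tilde H_a=U^\top W_{(a)}=H_a+U^\top E_{(a)}$, and write

$$
Q=Q_0+\Delta,\qquad Q_0=\tilde H_2^\top\tilde H_1,\qquad\Delta=E_{(2)}^\top ME_{(1)} .
$$

We first bound $\tilde H_a$ from below. Given the folds, $\tilde H_a\tilde H_a^\top$ has mean $\bar G=G_{(a)}+(\sum_{i\in I_a}\operatorname{tr}\Sigma_i)I$. The entries of $\bar G^{-1/2}\tilde H_a\tilde H_a^\top\bar G^{-1/2}$ have variance $O(1/n)$. So, with probability tending to one,

$$
\tilde H_a\tilde H_a^\top\succeq c(G_{(a)}+nI). \tag{6.11}
$$

In particular, $h_i=\tilde H_ar_{ia}$ for matrices $r_{ia}$ with $\|r_{ia}\|_F^2\lesssim\ell_i$.

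Next we bound $Q^-$. The linear bound in (6.9) and a net argument give $\|E_{(a)}\|=O_P(\sqrt T)$. The same argument, conditionally on $E_{(1)}$, gives $\|\Delta\|=O_P(\gamma)$.

Keep only the first covariate of each unit. Up to scaling of rows and columns by the $\sigma_{2i}$, this submatrix of $\Delta$ is $Y_2^\top Y_1$, where the $Y_a$ are independent $d\times|I_a|$ standard Gaussian matrices. Since $\|Y_2^\top Y_1\|_F^2=|I_1||I_2|d\{1+o_P(1)\}$, we have, with probability tending to one,

$$
cn^2T\le\|\Delta\|_F^2\le2q\|\Delta\|^2+n(p+1)s_{2q}(\Delta)^2 .
$$

As $Q_0$ has rank $q$, Weyl's inequalities give

$$
s_q(Q)\ge s_{2q}(\Delta)\ge c\gamma,\qquad s_{q+1}(Q)\le\|\Delta\| .
$$

Thus $\|Q^-\|=O_P(1/\gamma)$ and $\|Q^-Q_0\|\le1+\|Q^-\|\,\|\Delta\|=O_P(1)$, whatever the strength of the factors.

Put $\mathcal J=U^\top(I-\Pi)U=I-\tilde H_1Q^-\tilde H_2^\top$ and $\Xi=\tilde H_2^\top\mathcal J\tilde H_1$. Then

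$$
\Xi=Q_0-Q_0Q^-Q_0=(Q-QQ^-Q)-\Delta+QQ^-\Delta+\Delta Q^-Q-\Delta Q^-\Delta. \tag{6.12}
$$

Every term is $O_P(\gamma)$. Since $d\zeta_i\le\|r_{i2}^\top\Xi r_{i1}\|\lesssim\ell_i\|\Xi\|$, we may take $\rho_n$ to be a multiple of $\|\Xi\|/\gamma$.

By (6.11), $\|\mathcal J\tilde H_1\|\lesssim\|\Xi\|/\sqrt n=O_P(\sqrt T)$. Therefore

$$
(I-\Pi)U\tilde H_1=U\mathcal J\tilde H_1-ME_{(1)}Q^-Q_0=O_P(\sqrt T).
$$

By symmetry, $(I-\Pi^\top)U\tilde H_2=O_P(\sqrt T)$. These two bounds give the claim for $\eta_i$. With (6.11) they also show that $(I-\Pi)U$ and $U^\top(I-\Pi)$ are $O_P(\sqrt{T/n})$. So is $M\Pi M=ME_{(1)}Q^-E_{(2)}^\top M$. This proves the bound on $\|\Phi\|$.

Finally, assume Condition 4. By Lemma 3 and (6.11), $s_q(Q_0)/\gamma\to\infty$ in probability, so $\|Q^-\|=o_P(1/\gamma)$. Let $\mathcal P_a$ be the projection onto the row space of $\tilde H_a$.

By Wedin's (1972) theorem, perturbing a rank-$q$ matrix by $o(1)$ times its $q$th singular value changes its leading rank-$q$ singular projections by $o(1)$. We apply this to $Q_0$, and to $H_a$ using $\|U^\top E_{(a)}\|=O_P(\sqrt n)$ and $n\le\gamma$. It gives

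$$
\|QQ^--\mathcal P_2\|+\|Q^-Q-\mathcal P_1\|+\max_a\|\mathcal P_a-V_aV_a^\top\|=o_P(1).
$$

Now $\Xi=\mathcal P_2\Xi\mathcal P_1$, and $QQ^-$ annihilates the first term of (6.12). Hence, by (6.10),

$$
\Xi=\mathcal P_2\Delta\mathcal P_1+o_P(\gamma)=V_2V_2^\top\Delta V_1V_1^\top+o_P(\gamma)=o_P(\gamma).
$$

Thus $\rho_n=o_P(1)$. Moreover, $\max_i\zeta_i\lesssim\|\mathcal J\|\le\|\Xi\|/\{s_q(\tilde H_1)s_q(\tilde H_2)\}=o_P(1)$. □
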